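# Nodal domains of empirical eigenfunctions with discontinuous and Hölder kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nodal domains of eigenfunctions of graph Laplacians built from $n$ independent samples on a flat torus of dimension $d\ge2$. These eigenfunctions converge uniformly, even when the kernel is the indicator of a ball. For that kernel we show that the number of nodal domains is $(c+o(1))n^{d-1}$, and we determine when $c>0$. For the kernels $(1-|x-y|^2/r^2)_+^\beta$ we prove that convergence of the topology of the nodal set has a sharp threshold at $\beta=1-1/d$.

## 1 Introduction

A standard way to analyse a sample $X_1,\dots,X_n$ from a space $\mathcal X$ is to choose a kernel $k$, form a graph Laplacian from the weights $k(X_i,X_j)$, and compute a few eigenvectors. The simplest form of spectral clustering splits the sample by the sign of one eigenvector. The eigenvalue equation extends this vector to a function $u_n$ on all of $\mathcal X$, whose sign classifies new points [2]. The regions produced by the algorithm are therefore the nodal domains of $u_n$.

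For continuous positive kernels, $u_n$ converges uniformly to an eigenfunction $u$ of a limit operator [11]. For smooth kernels it converges in Sobolev norms [16], so a regular nodal set is stable. Dias [7] extended uniform convergence to discontinuous kernels such as the indicator of a ball, and noted that the jumps of $u_n$ vanish in the limit. Lipschitz estimates above the scale of the bandwidth are proved in [5], and sharper error bounds and expansions appear in [8] and [1]. For rough kernels none of these estimates controls the topology of the nodal set.

We ask whether $u_n$ eventually has as many nodal domains as $u$. On the graph itself, the second eigenvector has only two weak nodal domains [6]. We show that for the indicator kernel its extension $u_n$ has of order $n^{d-1}$ nodal domains, unless $u$ satisfies a rigid flatness condition. Continuity of the kernel does not repair this. In the family $(1-|x-y|^2/r^2)_+^\beta$, the topology converges in general exactly when $\beta>1-1/d$, that is, when $k(x,\cdot)\in W^{1,d}$.

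The threshold has a simple explanation. The spheres of radius $r$ around the sample meet in about $n^d$ vertices. Near a vertex, terms of size $s^\beta/n$ compete with the slope of $u$ up to the distance $s=\tau:=n^{-1/(1-\beta)}$, and they can create a local extremum of height $\tau$. About $n^d\tau$ of these extrema lie at level zero. The difficulty is that $\tau\le1/n$ is far below the fluctuations of $u_n$, and the coefficients of $u_n$ depend on the whole sample.

The closest earlier results concern density estimators. Hall, Minnotte and Zhang [10] study spurious modes for this family of kernels in one dimension. Bobrowski, Mukherjee and Taylor [3] point out that estimated level sets can have spurious components, and avoid them by comparing two levels. Critical points of $k$-fold covers by random balls are counted, for fixed $k$, in [9, 15]. We know of no earlier count of the spurious components at a given level, or threshold for their disappearance. We borrow the integral-geometric sandwich of Nazarov and Sodin [13], the coarse nodal count of [4], and the vector fields of Thom's isotopy lemma. The limit field in Section 5 is a Poisson field of Chentsov type [12].

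## 2 Definitions and statement of results

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\mu=\rho\,dx$ be a probability measure with $\rho$ smooth and positive. Fix $0<r<1/4$ and $\beta\ge0$, and put
$$k(x,y)=\big(1-|x-y|^2/r^2\big)^\beta\ \text{ if }|x-y|<r,\qquad k(x,y)=0\ \text{ otherwise}.$$
Following [7], define
$$P_\mu f=\int k(\cdot,y)f(y)\,d\mu(y),\qquad d_\mu=P_\mu1,\qquad h_\mu(x,y)=\frac{k(x,y)}2\Big(\frac1{d_\mu(x)}+\frac1{d_\mu(y)}\Big),$$
$$T_\mu f=\int h_\mu(\cdot,y)f(y)\,d\mu(y),\qquad m_\mu=T_\mu1,\qquad U_\mu f=m_\mu f-T_\mu f.$$
For $\beta=0$, $U_\mu$ is the symmetrized AMV Laplacian, up to scaling. Let $X_1,\dots,X_n$ be independent with law $\mu$. We write $P_n,d_n,h_n,T_n,m_n,U_n$ for the same objects built from $\mu_n=\frac1n\sum\delta_{X_j}$. The operators act on bounded measurable functions.

Throughout we make two assumptions.

* **(S)** $\lambda\notin\operatorname{rg}(m_\mu)$ is a simple eigenvalue of $U_\mu$, with eigenfunction $u$ of norm one in $L^2(\mu)$.
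* **(R)** $Z=\{u=0\}$ is nonempty, and $\nabla u\ne0$ on $Z$.

The function $u=T_\mu u/(m_\mu-\lambda)$ is smooth. Indeed, $k$ is a bounded function of $x-y$ with bounded variation, so $P_\mu$ maps $L^2$ to $C^0$ and $C^j$ to $C^{j+1}$. By Lemma 7, with probability tending to one $U_n$ has a single eigenvalue $\lambda_n$ near $\lambda$. Its eigenfunction $u_n$, normalized in $L^2(\mu_n)$ and with a suitable sign, is uniformly close to $u$.

A *nodal domain* of $f$ is a connected component of $\{f>0\}$ or of $\{f<0\}$, and $\mathcal N(f)$ is their number. We let $\mathcal N_A(u_n)\le\mathcal N(u_n)$ count those on which $\sup|u_n|>n^{-A}$. Put
$$a(x,y)=u(y)\Big(1+\frac{d_\mu(x)}{d_\mu(y)}\Big)+P_\mu(u/d_\mu)(x),\qquad \gamma=d-\frac1{1-\beta}\quad(\beta<1).$$
Some statements use two further conditions.

* **(D)** No nodal domain of $u$ is contained in a ball of radius $r$.
* **(N)** For some $p\in Z$, the vectors $a(p,p+r\theta)\,\theta$, $\theta\in S^{d-1}$, do not all lie in one half-space $\{v:v\cdot e\ge0\}$, $e\ne0$.

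**Theorem 1.** *Let $\beta=0$ and assume (D). There is a finite constant $c_*$, given by (7), such that*
$$\mathcal N(u_n)/n^{d-1}\longrightarrow c_*\quad\text{in probability}.$$
*Moreover, $c_*>0$ if and only if (N) holds.*

**Theorem 2.** *Let $0<\beta<1-1/d$ and assume (N). There is $c>0$ such that for all $A>1/(1-\beta)$ and $\epsilon>0$, with probability tending to one,*
$$c\,n^{\gamma}\le\mathcal N_A(u_n)\le n^{\gamma+\epsilon}.$$

**Theorem 3.** *Let $\mathcal E_n$ be the event that a homeomorphism of $\mathcal X$ isotopic to the identity maps $\{u>0\}$ onto $\{u_n>0\}$ and $\{u<0\}$ onto $\{u_n<0\}$.*

1. *If $1-1/d<\beta<1$, then $\mathbb P(\mathcal E_n^c)\le n^{\gamma+o(1)}\to0$. If $\beta\ge1$, then $\mathbb P(\mathcal E_n^c)$ decays faster than any power of $n$.*
2. *If $1-1/d\le\beta<1$ and (N) holds, then $\mathbb P(\mathcal N(u_n)>\mathcal N(u))\ge c\,n^\gamma$ for some $c>0$ and all large $n$.*

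Thus, under (D) and (N), we have $\mathbb P(\mathcal E_n)\to1$ if and only if $\beta>1-1/d$. The hypotheses are met by the eigenfunction used in spectral clustering.

**Proposition 4.** *For all $d,r,\beta$ there are smooth densities arbitrarily close to $1$ for which the second lowest eigenvalue satisfies (S), (R), (D), (N) and $\mathcal N(u)=2$. These properties persist under uniformly small smooth perturbations of $\rho$.*

**Remark 5.** Condition (N) holds as soon as $a(p,\cdot)$ has the same strict sign at two antipodal points $p\pm r\theta$, for one $p\in Z$. If (N) fails, then for every $p\in Z$ the function $a(p,\cdot)$ vanishes on a whole equator of $\partial B(p,r)$.

The proofs of Theorems 1–3 also apply to the operator $U'_\mu=I-T_\mu$ of [7], with $m_\mu$ and $m_n$ replaced by $1$. They apply to the unnormalized Laplacian as well, with $h_\mu=h_n=k$, $a(x,y)=u(y)$ and $\Phi=s_1$ in Section 4.

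We do not prove the upper bound of Theorem 2 for domains whose height is below every power of $n$.

## 3 Geometric preliminaries

We first fix notation and collect the tools used later. Constants $c,C$ do not depend on $n$, which is always large. We write $\|\cdot\|$ for the supremum norm, $|E|$ for volume, and $\Lambda=(\log n)^2$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All random variables below are polynomially bounded, so such complements can be ignored in expectations. By Markov's inequality they can also be ignored, w.o.p., in conditional expectations.

We use three known facts.

* **(F1)** [14] Any $N$ spheres or hyperplanes cut $\mathbb R^d$ into at most $C(1+N)^d$ *faces*, meaning components of the sets on which the defining polynomials have fixed signs. By stereographic projection, they cut a sphere into at most $C(1+N)^{d-1}$ faces. Unions of faces are semialgebraic, so their components are path connected.
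* **(F2)** [17] A sum of segments $\sum_j[0,v_j]\subset\mathbb R^d$ has volume $\sum_{|S|=d}|\det(v_j)_{j\in S}|$.
* **(F3)** [18] The real exponential field is o-minimal. Hence sets defined by a fixed formula in polynomials and real powers, with varying coefficients, have a bounded number of components.

**Lemma 6.** *Let $O\subset\mathcal X^N$ be open, and let $\phi:O\to\mathbb R^s$ be smooth with $0$ as a regular value. Let $\tau_n,\epsilon_n\to0$, and let $E_n\subset O$ satisfy $|O\setminus E_n|\le\epsilon_n\tau_n^s$. Suppose that $e_n:E_n\to\mathbb R^s$ is measurable and*
$$|e_n|\le\epsilon_n,\qquad|e_n(Y)-e_n(Y')|\le\epsilon_n(|Y-Y'|+\tau_n).$$
*Then for every $g\in C_c(O)$ and every box $I\subset\mathbb R^s$, uniformly in $E_n$ and $e_n$,*
$$\tau_n^{-s}\int_{E_n}g\,\mathbf 1\{\phi+e_n\in\tau_nI\}\longrightarrow|I|\int_{\{\phi=0\}}\frac g{J\phi},$$
*where $J\phi$ is the coarea Jacobian.*

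*Proof.* Define componentwise $\hat e_n(Y)=\inf_{Y'\in E_n}(e_n(Y')+\epsilon_n|Y-Y'|)$. Each component is $\epsilon_n$-Lipschitz and lies within $\epsilon_n\tau_n$ of that of $e_n$ on $E_n$. After mollifying we may assume that $\hat e_n$ is smooth. Then $\phi+\hat e_n\to\phi$ in $C^1$, so the coarea formula and the implicit function theorem give the limit for $\hat e_n$. Slightly enlarging and shrinking $I$ gives it for $e_n$. ∎

## 4 Relation between discrete and continuous eigenfunctions

In this section we express the sign of $u_n$ through kernel sums, and we estimate how their coefficients depend on the sample. Put
$$\Phi(s_0,s_1,s_2)=s_1+s_0s_2,\qquad w=(1,u,u/d_\mu),\qquad w_n=(1,u_n,u_n/d_n),\qquad W_j=w_n(X_j).$$
The eigenvalue equations give
$$F:=\Phi(P_\mu w)=2d_\mu(m_\mu-\lambda)u,\qquad F_n:=\Phi(P_nw_n)=2d_n(m_n-\lambda_n)u_n.$$
It therefore suffices to study the signs of $F$ and $F_n$. Note that $a(x,y)=\nabla\Phi(P_\mu w(x))\cdot w(y)$. We write
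$$\delta(x,y)=\big||x-y|-r\big|,\qquad\delta_j(x)=\delta(x,X_j),\qquad\theta_j(x)=\frac{X_j-x}{|X_j-x|}\quad\text{when }\delta_j(x)<r/2.$$
Let $L_n$ be the symmetric matrix by which $U_n$ acts on values at the sample.

**Lemma 7.** *W.o.p. the sample is* good*, in the following sense.*

* **(G1)** *$\#\{j:\delta_j(x)\le s\}\le C(ns+\Lambda)$ for all $x$ and all $s\ge0$.*
* **(G2)** *$L_n$ has exactly one eigenvalue $\lambda_n$ in $[\lambda-c,\lambda+c]$, counted with multiplicity, and*
$$|\lambda_n-\lambda|+\|m_n-m_\mu\|+\|w_n-w\|+\|P_nw_n-P_\mu w\|\le n^{-1/3}.$$

*Proof.* Chernoff's bound on a net of mesh $1/n$ in $(x,s)$ gives (G1). It follows that for nonincreasing $f\ge0$,
$$\sum_jf(\delta_j(x))\le C\Lambda f(0)+Cn\int_0^{\sqrt d}f.\tag{1}$$
If $|x-x'|\le1/n$, then $|k(x,y)-k(x',y)|\le C/(1+n\delta(x,y))$. So (1) and Hoeffding's inequality on a net give $\|P_ng-P_\mu g\|\le C\Lambda n^{-1/2}$ w.o.p., for each fixed bounded $g$. The same bound follows for $h_n-h_\mu$, $m_n-m_\mu$ and $(U_n-\lambda)u$.

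Since $T_\mu$ is compact, $\lambda$ is isolated in the $L^2$ spectrum. Average $h_\mu$ and $m_\mu$ over a fixed fine partition into cubes $Q$, obtaining $\bar h,\bar m$ with $\|h_\mu-\bar h\|_{L^2(\mu\otimes\mu)}+\|m_\mu-\bar m\|<\eta$. Using $\bar h,\bar m$ changes $U_\mu$ by at most $\eta$ in operator norm. By Hoeffding's inequality for U-statistics, it changes $L_n$ by at most $2\eta$ w.o.p.

On functions constant on cubes, the two new operators have matrices
$$\bar m_Q\mathbf 1_{Q=Q'}-\sqrt{\nu(Q)\nu(Q')}\,\bar h_{QQ'},\qquad\nu=\mu\text{ or }\mu_n,$$
which differ by $o(1)$ w.o.p. On the orthogonal complements both multiply by $\bar m$, whose values lie in the interval $\operatorname{rg}(m_\mu)$. For small $\eta$ this proves the eigenvalue count.

The bound on $(U_n-\lambda)u$ now gives $|\lambda_n-\lambda|+\|u_n-u\|_{L^2(\mu_n)}\le C\Lambda n^{-1/2}$. The formula $u_n=T_nu_n/(m_n-\lambda_n)$ turns this into a uniform bound, because $h_n$ is bounded. ∎

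**Lemma 8.** *Let $X,X'$ be good samples that differ in at most $\sqrt n$ points. Put $\Delta_i=\frac1n\sum_j|k(X_i,X_j)-k(X'_i,X'_j)|$ and $\bar\Delta=\frac1n\sum_i\Delta_i$. Then*
$$|W_i-W'_i|\le C(\Delta_i+\bar\Delta).$$
*In particular, changing $N$ points changes $F_n$ by at most $CN/n$.*

*Proof.* We use the inner product $\langle f,g\rangle=\frac1n\sum f_ig_i$. Write $L_n=\operatorname{diag}(m_i)-H$ with $0\le H_{ij}\le C/n$, and let $v,v'$ be the two unit eigenvectors. By (G2) their entries are bounded and $\langle v,v'\rangle=1-o(1)$.

The degrees at $i$ differ by at most $\Delta_i$, so $\sum_j|(L_n-L'_n)_{ij}|\le C(\Delta_i+\bar\Delta)$. From $(\lambda_n-\lambda'_n)\langle v,v'\rangle=\langle v,(L_n-L'_n)v'\rangle$ we get $|\lambda_n-\lambda'_n|\le C\bar\Delta$. Hence $f=(L_n-\lambda_n)(v'-v)$ satisfies $|f_i|\le C(\Delta_i+\bar\Delta)$.

Put $g_i=f_i/(m_i-\lambda_n)$ and $e=v'-v-g$. Then $(L_n-\lambda_n)e=Hg$, whose entries are $O(\bar\Delta)$. By the spectral gap, the part of $e$ orthogonal to $v$ has norm $O(\bar\Delta)$. So does the part along $v$, because $\langle e,v+v'\rangle=-\langle g,v+v'\rangle=O(\bar\Delta)$. Finally,
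$$(m_i-\lambda_n)e_i=(H(e+g))_i=O(\bar\Delta).$$
This bounds $v'_i-v_i$, and hence $W'_i-W_i$. ∎

## 5 Nodal domains for the discontinuous kernel

In this section $\beta=0$ and (D) holds. We show that at scale $1/n$ the function $nF_n$ behaves like a Poisson field plus an independent, uniformly spread constant. We then deduce Theorem 1.

Let $R=n^{1/20}$ and $M=R^{1/4}$, and define
$$G_{n,x}(z)=\sum_j\big(k(x+z/n,X_j)-k(x,X_j)\big)\,a(x,X_j),\qquad\chi_K(x)=\frac1{2K}\mathbf 1\{|nF_n(x)|\le K\}.$$
For $|z|\le R$ the sum has $O(R)$ nonzero terms by (G1). So (G2) gives, for good samples,
$$nF_n(x+z/n)=nF_n(x)+G_{n,x}(z)+O(n^{-1/4}).\tag{2}$$

**Lemma 9.** *W.o.p. the following holds. For $M/2\le K\le R$ and continuous $g$,*
$$n\int g\,\chi_K=\int_Z\frac g{|\nabla F|}+o(1),$$
*with a deterministic bound on the error. Also, $\{|nF_n|\le2M\}$ meets each ball of radius $n^{-1/2}$ in volume at most $CMn^{-3/2}$.*

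*Proof.* For $|z|\le M$, the sum $G_{n,x}(z)$ has mean $nF(x+z/n)-nF(x)+o(1)$ and variance $O(M)$. Apply Bernstein's inequality on a net of mesh $1/n$, and use (G1) and (2). W.o.p., $e=F_n-F$ then varies by at most $C\Lambda\sqrt M/n$ over distances up to $M/n$. Chaining such steps gives
$$|e(x)-e(x')|\le C\Lambda M^{-1/2}(|x-x'|+M/n).$$
Lemma 6 gives the first claim. For the second, we may assume the ball is near $Z$. By the last inequality, the set meets each chord parallel to the value of $\nabla F$ at the centre in a set of diameter $O(M/n)$. ∎

Let $(\theta_i,t_i)$ be a Poisson process on $S^{d-1}\times\mathbb R$ with intensity $r^{d-1}\rho(x+r\theta)\,d\theta\,dt$, and put
$$G_x(z)=\sum_ia(x,x+r\theta_i)\big(\mathbf 1\{\theta_i\cdot z>t_i\}-\mathbf 1\{0>t_i\}\big).$$
Fix $L\ge1$, and let $f$ be a function on the closed ball $B_L$. Let $\xi^+(f)$ be its number of nodal domains, except that $\xi^+(f)=0$ if $f$ has constant strict sign. Let $\xi^-(f)$ count the nodal domains that miss $\partial B_L$. For $\xi=\xi^\pm$, put
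$$\bar\xi(f)=\int_{\mathbb R}\xi(f+h)\,dh,\qquad\nu(x)=\nu_L^\pm(x)=\mathbb E\,\bar\xi(G_x),$$
$$\xi_n(x)=\xi\big(nF_n(x+\cdot/n)\big),\qquad\bar\xi_n(x)=\bar\xi(G_{n,x}).$$
We set $\xi_n=\chi_K=0$ if the sample is not good.

**Proposition 10.** *The function $\nu$ is continuous, and $n\int\xi_n\to\int_Z\nu/|\nabla F|$ in probability.*

*Proof.* We prove that the second moment converges to the square of the limit. The same argument with one point in place of two gives convergence of the first moment, and the claim follows.

By (G1) and (F1), $\xi_n\le\Lambda^C\mathbf 1\{|nF_n|\le C\Lambda\}$. By Lemma 9, pairs with $|x-x'|<n^{-1/2}$ contribute at most $\Lambda^CM^2n^{-1/2}$ to $n^2\iint\xi_n(x)\xi_n(x')$. The same holds for $\chi_K$ with $M/2\le K\le2M$. So we fix $x,x'$ near $Z$ with $|x-x'|\ge n^{-1/2}$, and mark quantities at $x'$ with a prime. All estimates are uniform in $x,x'$.

The condition $\delta(x',x+r\theta)\le2R/n$ confines the component of $\theta$ along $x'-x$ to an interval of length $O(Rn^{-1/2})$. Hence
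$$\text{the set of }\theta\text{ with }\delta(x',x+r\theta)\le2R/n\text{ has measure }o(1).\tag{3}$$

*Step 1: averaging over the height.* Let
$$\mathcal A=\{x+(r+t)\theta:\ L/n<|t|\le R/n,\ \ \delta(x',x+r\theta)>2R/n\},$$
and define $\mathcal A'$ symmetrically. These sets are disjoint. Let $\mathcal F$ record the whole sample except the sign of $t$ for the points in $\mathcal A\cup\mathcal A'$. The fields $G_{n,x}$ and $G_{n,x'}$ on $B_L$ are $\mathcal F$-measurable. Given $\mathcal F$, the signs are independent, and each value has probability in $[1/3,2/3]$.

Changing signs moves $O(R)$ points by $O(R/n)$. For two good samples related in this way, (G1) gives $\bar\Delta=O(R^2/n^2)$. The signs in $\mathcal A'$ do not affect $k(x,X_j)$. By Lemma 8 and (G2), there is therefore an $\mathcal F$-measurable $H_0$ such that w.o.p.
$$nF_n(x)=H+O(n^{-1/4}),\qquad H=H_0+\sum_{X_j\in\mathcal A}k(x,X_j)\,a_j+n^{-1/2}\zeta.\tag{4}$$
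Here $a_j=a(x,x+r\theta_j(x))$, and $\zeta$ is an auxiliary independent standard Gaussian. Define $H'$ in the same way, with its own Gaussian. Then $H$ and $H'$ are independent given $\mathcal F$.

Each $p\in Z$ borders a positive and a negative nodal domain, and by (D) both meet $\partial B(p,r)$. So $a(p,\cdot)$ is not constant on that sphere and has a regular point there. By compactness, for $x$ near $Z$ the image of $d\theta$ under $\theta\mapsto a(x,x+r\theta)$ dominates $c$ times Lebesgue measure on an interval of length $c$. With (3) and Chernoff's bound on a net in $\omega$, this gives w.o.p.
$$\sum_{X_j\in\mathcal A}\sin^2(\omega a_j/2)\ge cR\min(\omega^2,1)\qquad\text{for all }|\omega|\le n.$$
We also have
$$\big|\mathbb E[e^{i\omega H}\mid\mathcal F]\big|\le\exp\Big(-c\sum_{X_j\in\mathcal A}\sin^2(\omega a_j/2)-\frac{\omega^2}{2n}\Big).$$
By Fourier inversion, the conditional density $\pi$ of $H$ is at most $CR^{-1/2}$ and is $C/R$-Lipschitz.

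On $B_L$ the field $G_{n,x}$ takes at most $\Lambda^C$ values, all of size $O(\Lambda)$. By (2) and (4), outside an event of conditional probability $\Lambda^Cn^{-1/4}$ we have
$$\xi_n(x)=\xi(G_{n,x}+H),\qquad\chi_M(x)=\frac1{2M}\mathbf 1\{|H|\le M\}.$$
The right-hand sides have conditional means $\bar\xi_n(x)(\pi(0)+O(M/R))$ and $\pi(0)+O(M/R)$. By conditional independence,
$$D:=\mathbb E\big[\xi_n\xi'_n-\bar\xi_n\bar\xi'_n\,\chi_M\chi'_M\mid\mathcal F\big]=O(\Lambda^CR^{-5/4}).$$

By Hoeffding's inequality, $H$ and $H'$ are w.o.p. within $\Lambda\sqrt R$ of their conditional means. So $D$ is negligible unless both means are at most $2\Lambda\sqrt R$ in absolute value. In that case $\mathbb E[\chi_K\chi'_K\mid\mathcal F]\ge1/(8K^2)$ for $K=4\Lambda\sqrt R$. Up to a negligible term, we conclude that
$$|\mathbb ED|\le\Lambda^CR^{-1/4}\,\mathbb E[\chi_K\chi'_K].\tag{5}$$
By Lemma 9, the integral of this bound over $x,x'$ is $o(n^{-2})$.

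*Step 2: averaging over the local field.* Let $J$ be the union of the shells $\{\delta(x,\cdot)\le L/n\}$ and $\{\delta(x',\cdot)\le L/n\}$. Replace each sample point in $J$ by an independent draw from $\mu(\cdot\mid J^c)$. The new sample is independent of $\bar\xi_n\bar\xi'_n$. Its law has bounded density with respect to $\mu^{\otimes n}$, so it is good w.o.p.

By Lemma 8, the replacement changes $nF_n$ by at most $C\Lambda$. We pass to the new sample, factor the expectation, and pass back. Up to negligible terms, this shows that
$$\mathbb E[\bar\xi_n\bar\xi'_n\chi_M\chi'_M]\ \text{ lies between the numbers }\ (1+o(1))\,\mathbb E[\bar\xi_n\bar\xi'_n]\,\mathbb E[\chi_{M_\pm}\chi'_{M_\pm}],\tag{6}$$
where $M_\pm=M\pm2C\Lambda$.

Now let $x,x'$ converge along a subsequence. By (3), the two shells overlap in volume $o(1/n)$. In the coordinates $X_j=x+(r+t_j/n)\theta_j$, the points in the two shells therefore converge to independent Poisson processes with the stated intensities. The rescaled spheres converge in $C^1(B_L)$ to the hyperplanes $\theta_j\cdot z=t_j$.

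Almost surely these hyperplanes and $\partial B_L$ are in general position, so the faces and their adjacencies are stable. For fixed faces, $\bar\xi$ is continuous in the values of the field. It is also bounded by a polynomial in the number of points, which gives uniform integrability. Hence $\mathbb E[\bar\xi_n\bar\xi'_n]=\nu(x)\nu(x')+o(1)$ uniformly. The same stability shows that $\nu$ is continuous.

Integrating (5) and (6) and using Lemma 9 gives $\mathbb E(n\int\xi_n)^2\to(\int_Z\nu/|\nabla F|)^2$. ∎

*Proof of Theorem 1.* Mark one boundary point of each nodal domain of $F_n$. For almost every $x$, the number of marks in $B(x,L/n)$ lies between $\xi_n^-(x)$ and $\xi_n^+(x)$. Integrating in $x$ gives
$$n\int\xi_n^-\le|B_L|\,\frac{\mathcal N(u_n)}{n^{d-1}}\le n\int\xi_n^+.$$
Put $c_L^\pm=|B_L|^{-1}\int_Z\nu_L^\pm/|\nabla F|$. Proposition 10 shows that $c_L^-\le c_{L'}^+$ for all $L,L'$.

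We next bound $\nu_L^+-\nu_L^-$. Let $N$ be the number of hyperplanes meeting $B_L$, a Poisson variable with mean $O(L)$. A domain of $G_x+h$ that contains all of $\partial B_L$ is counted by $\xi^+$ only for $h$ in an interval of length $CN$.

Consider instead a domain that meets $\partial B_L$ without containing it. It has points on $\partial B_L$ arbitrarily near a point where the sign changes. At most $d$ hyperplanes pass through any point, so the domain contains a face of $\partial B_L$ on which $|G_x+h|\le C$. By (F1),
$$\nu_L^+-\nu_L^-\le C\,\mathbb E(1+N)^{d-1}\le CL^{d-1},$$
with $C$ independent of $L$. Thus $c_L^+-c_L^-\le C/L$, and $\mathcal N(u_n)/n^{d-1}$ converges in probability to
$$c_*=\sup_Lc_L^-=\lim_{L\to\infty}\frac1{|B_L|}\int_Z\frac{\nu_L^-}{|\nabla F|}.\tag{7}$$

Suppose (N) fails. Then for each $p\in Z$ there is a direction $e$ along which every term of $G_p$ is nondecreasing. Every domain of $G_p+h$ reaches $\partial B_L$ along $e$ or $-e$, so $c_*=0$.

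Suppose (N) holds at $p$. By compactness there are finitely many nonzero vectors $v_i=a_i\theta_i$, with $a_i=a(p,p+r\theta_i)$, that lie in no common half-space through the origin. Choose $L$ so large that $\min_iv_i\cdot z<-1$ on $\partial B_L$ and all the hyperplanes $v_i\cdot z=-1$ meet the interior of $B_L$.

Consider the configuration consisting of the points $(\theta_i,-1/a_i)$. Its field vanishes at $0$ and is at most $-\min|a_i|$ on $\partial B_L$. Hence $\xi^-(G_p+h)\ge1$ for $0<h<\min|a_i|$. Nearby configurations behave in the same way and have positive probability. So $\nu_L^-(p)>0$, and $c_*>0$ by continuity. ∎

## 6 Lower bounds for Hölder kernels

We now let $0<\beta<1$. We split $F_n$ into a part that converges in $C^1$ and a correction supported very near the spheres. We then count the vertices at which the correction creates a nodal domain.

Fix $0<\epsilon<\beta/10$ and put
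$$\tau=n^{-1/(1-\beta)},\qquad\ell=n^\epsilon\tau,\qquad\kappa=\ell^{\beta-1}/n=n^{-\epsilon(1-\beta)}.$$
Then $\tau^\beta/n=\tau$, $n^d\tau=n^\gamma$ and $\ell\le n^{-1-9\epsilon}$. Let $\psi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The kernel $\tilde k(x,y)=k(x,y)\,\psi((r-|x-y|)/\ell)$ satisfies
$$|k-\tilde k|\le C\ell^\beta\,\mathbf 1\{\delta\le\ell\},\qquad|\nabla^i\tilde k|\le C(\ell+\delta)^{\beta-i}\quad(i=1,2).\tag{8}$$
Let $\tilde P_n$ be the empirical operator with kernel $\tilde k$, and put $\tilde F_n=\Phi(\tilde P_nw_n)$. The weights $w_n$ are still those of $k$. For good samples, (1) and (8) give
$$\|P_nw_n-\tilde P_nw_n\|\le C\Lambda\kappa\ell,\qquad\frac1n|\nabla\tilde k|\le C\kappa,\qquad\frac1n\sum_j|\nabla\tilde k(x,X_j)|\le C.\tag{9}$$

**Lemma 11.** *W.o.p., $\|\tilde F_n-F\|_{C^1}\le C\kappa^{1/3}$.*

*Proof.* The variables $\nabla\tilde k(x,X_j)w(X_j)$ are bounded by $Cn\kappa$ and have second moment at most $Cn\kappa$. Their mean is $\nabla P_\mu w(x)+O(\ell^\beta)$, and $\ell^\beta\le\kappa$. By Bernstein's inequality, their average deviates from its mean by $\kappa^{1/3}$ with probability at most $C\exp(-c\kappa^{-1/3})$. A net of polynomial size makes the bound uniform in $x$. We conclude with (G2) and (9). ∎

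From now on this bound is part of the definition of a good sample.

**Lemma 12.** *Let two good samples agree except at the indices $j\le N$, where $N\le C\Lambda$. Put $\sigma=\sum_{j\le N}(|X_j-X'_j|+\ell)$. Then*
$$|W_j-W'_j|\le C\sigma\ \ (j\le N),\qquad|W_j-W'_j|\le C\kappa\sigma\ \ (j>N),\qquad\sum_j|W_j-W'_j|\le C\sigma.$$

*Proof.* By (8), (9) and (G1), for either sample and all $x,y,y'$,
$$\frac1n|k(y,x)-k(y',x)|\le C\kappa(|y-y'|+\ell),\qquad\frac1n\sum_j|k(y,X_j)-k(y',X_j)|\le C(|y-y'|+\ell).$$
Change the two arguments of $k(X_i,X_j)$ one at a time. This gives $\Delta_j\le C\sigma$ for $j\le N$, $\Delta_j\le C\kappa\sigma$ for $j>N$, and $\bar\Delta\le C\sigma/n$. Now apply Lemma 8. ∎

*Proof of the lower bounds in Theorems 2 and 3.*

*Step 1: a model with a local maximum.* Let $p$ be as in (N). The positive multiples of the nonzero vectors $a(p,p+r\theta)\theta$ form an open cone whose convex hull is $\mathbb R^d$. By Carathéodory's theorem, $-\nabla F(p)$ is a sum of linearly independent vectors of this cone. If there are fewer than $d$, replace one of them, $v$, by $v/2+\eta$ and $v/2-\eta$, with $\eta$ small and outside their span, and repeat. We obtain a basis of unit vectors $\theta_1,\dots,\theta_d$ with
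$$\nabla F(p)=\sum_ib_i\theta_i,\qquad a_ib_i<0,\qquad a_i=a(p,p+r\theta_i).$$
Each function $f_i(s)=b_is+a_i(2s_+/r)^\beta$ has a strict local maximum, at $0$ if $a_i<0$ and at some $s>0$ otherwise. So $f(z)=\sum_if_i(\theta_i\cdot z)$ has a strict local maximum $z_0$. Choose a closed ball $B$ around $z_0$ and a compact interval $I$ of positive length such that
$$f(z_0)+h>0>\max_{\partial B}f+h\qquad\text{for all }h\in I.$$

*Step 2: vertices that create domains.* Let $O$ be a product of small disjoint neighbourhoods of the points $p+r\theta_i$. For $Y=(y_1,\dots,y_d)\in O$, the spheres $\partial B(y_i,r)$ have a unique common point $x(Y)$ near $p$, which depends smoothly on $Y$. Put $\phi(Y)=F(x(Y))$. At the centre of $O$ we have $\nabla_{y_i}\phi=b_i\theta_i$, so we may assume that $\nabla_{y_i}\phi\ne0$ on $O$ for every $i$.

Take $g\in C_c(O)$ with $0\le g\le1$, positive at the centre. For good samples let
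$$Q=\sum_{\mathbf i}g(X_{\mathbf i})\,\mathbf 1\{\tilde F_n(x(X_{\mathbf i}))\in\tau I\},$$
where $\mathbf i$ runs over $d$-tuples of distinct indices. Set $Q=0$ otherwise. Let $Q^*$ be the part of the sum for which $\delta_j(x(X_{\mathbf i}))\le2\ell$ for some $j\notin\mathbf i$.

Take a tuple contributing to $Q-Q^*$, with vertex $x$. On $x+\tau B$ we have $\tilde k(\cdot,X_j)=0$ for $j\in\mathbf i$, and $\tilde k(\cdot,X_j)=k(\cdot,X_j)$ for all other $j$. Lemma 11 therefore gives, uniformly for $z\in B$,
$$\frac{F_n(x+\tau z)}\tau=\frac{\tilde F_n(x)}\tau+\nabla F(x)\cdot z+\sum_{j\in\mathbf i}a(x,X_j)\Big(\frac{2(\theta_j(x)\cdot z)_+}r\Big)^\beta+o(1).$$
If $O$ is small, it follows that $F_n$ has a nodal domain inside $x+\tau B$, of height at least $c\tau$. Different tuples have vertices more than $2\ell$ apart, so they give different domains.

By (R) and uniform convergence, $u_n$ also has $\mathcal N(u)$ distinct domains that each contain a ball of fixed radius. Hence, for $A>1/(1-\beta)$,
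$$\mathcal N_A(u_n)\ge\mathcal N(u)+Q-Q^*.\tag{10}$$

*Step 3: moments.* Condition on all but at most $2d$ sample points, and call the remaining ones $Y$. W.o.p. the sample is good for all $Y$ outside a set of negligible volume. Let $x$ be the vertex of a $d$-tuple among them, and put $e(Y)=\tilde F_n(x)-F(x)$. Lemma 11, (9) and Lemma 12 show that, for good samples,
$$|e|\le C\kappa^{1/3},\qquad|e(Y)-e(Y')|\le C\kappa^{1/3}|Y-Y'|+C\ell/n.$$
Since $\ell/n=o(\tau)$, Lemma 6 applies at scale $\tau$ and at scale $\ell$. It gives the following estimates.

* We have $\mathbb EQ=(b+o(1))n^\gamma$, where $b=|I|\int_{\{\phi=0\}}g\,\rho^{\otimes d}/|\nabla\phi|>0$.
* Pairs of disjoint tuples contribute $(b+o(1))^2n^{2\gamma}$ to $\mathbb EQ^2$.
* Two distinct overlapping tuples each have an index missing from the other, so their two values of $\phi$ define a submersion. Such pairs contribute $O(n^{2d-1}\tau^2)$.
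* The submersion $(Y,y)\mapsto(\phi(Y),|x(Y)-y|-r)$, used at scale $\ell$, gives $\mathbb EQ^*=O(n^{d+1}\ell^2)=o(n^\gamma)$.

Thus $\mathbb EQ^2\le\mathbb EQ+(1+o(1))(\mathbb EQ)^2$. If $\gamma>0$, the inequalities of Chebyshev and Markov give $Q-Q^*\ge bn^\gamma/2$ with probability tending to one. If $\gamma\le0$, then
$$\mathbb P(Q-Q^*>0)\ge\frac{(\mathbb E(Q-Q^*))^2}{\mathbb EQ^2}\ge cn^\gamma.$$
Both lower bounds follow from (10). ∎

## 7 Upper bounds for Hölder kernels

We keep the notation of Section 6. We show that the topology can change only where the nodal set fails to be transverse to the spheres, and we estimate how often this happens.

Let $\Omega=\{|\tilde F_n|\le\ell\}$. A point $x\in\Omega$ is *singular* if there are coefficients $b_0,b_j$, the largest of which has absolute value $1$, such that
$$\Big|b_0\nabla\tilde F_n(x)+\sum_{\delta_j(x)\le\ell}b_j\theta_j(x)\Big|\le\ell.\tag{11}$$

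**Lemma 13.** *For a good sample, every local extremum of $F_n$ in $\Omega$ is singular. If there are no singular points, then $\mathcal E_n$ holds.*

*Proof.* Let $x_0\in\Omega$ be nonsingular. The vectors $\theta_j(x_0)$ with $\delta_j(x_0)\le\ell$ are independent, and $\nabla\tilde F_n(x_0)$ is at distance more than $\ell$ from their span. Near $x_0$, project $\nabla\tilde F_n$ onto the orthogonal complement of these $\theta_j$. We obtain a smooth vector field $V$ with
$$V\cdot\nabla\tilde F_n>\ell|V|,\qquad V\cdot\theta_j=0\ \text{ wherever }\delta_j\le\ell.\tag{12}$$
Each function $(k-\tilde k)(\cdot,X_j)$ is constant along the flow of $V$. By (9), the derivative of $F_n$ along the flow is therefore
$$\nabla\Phi(P_nw_n)\cdot\partial_V\tilde P_nw_n=V\cdot\nabla\tilde F_n+O(\Lambda\kappa\ell|V|)>0.$$
This proves the first claim.

Suppose there are no singular points. The conditions (12) are convex, so a partition of unity gives such a field on a neighbourhood of $\Omega$. Its flow identifies $\Omega$ with $\{\tilde F_n=0\}\times[-\ell,\ell]$. The continuous function $F_n$ increases strictly on each fibre, and it has the sign of $\tilde F_n$ wherever $|\tilde F_n|\ge\ell/2$. Its zero set is thus a continuous graph over $\{\tilde F_n=0\}$, and sliding along the fibres gives an isotopy between the sign sets of $F_n$ and $\tilde F_n$. By Lemma 11, $0$ is a regular value of every convex combination of $\tilde F_n$ and $F$, which gives the remaining isotopy. ∎

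**Proposition 14.** *Let $E$ be the $\ell$-neighbourhood of the singular set, taken to be empty if the sample is not good. Then*
$$\ell^{-d}\,\mathbb E|E|\le C\Lambda\,n^{\gamma+(2d-1)\epsilon}.$$

*Proof.* Put $\ell_1=n^{-1-\epsilon}$ and $\ell_2=n^{1+2\epsilon}\ell$. Call $j$ *near* $x$ if $\delta_j(x)\le\ell_1$, and let $\eta_j=\ell/(\ell+\delta_j(x))$. We use the formula
$$\nabla\tilde F_n(x)=\frac1n\sum_j\alpha_j(x)\nabla\tilde k(x,X_j),\qquad\alpha_j(x)=\nabla\Phi(\tilde P_nw_n(x))\cdot W_j.\tag{13}$$
The functions $\alpha_j$ are bounded and $C$-Lipschitz.

*Step 1: a necessary condition.* Let $x_0$ be singular and $|x-x_0|\le\ell$. By (8), moving from $x$ to $x_0$ changes $\frac1n\nabla\tilde k(\cdot,X_j)$ by $O(\kappa\eta_j)$. For near indices this change is parallel to $\theta_j(x)$, up to an error $O(\kappa\ell)$. By (1), the other indices contribute $O(\kappa\Lambda\ell/\ell_1)$ in total. Hence
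$$\nabla\tilde F_n(x_0)=\nabla\tilde F_n(x)+\sum_{j\text{ near}}c_j\theta_j(x)+O(n^{1+\epsilon}\ell),\qquad|c_j|\le C\kappa\eta_j.$$
In (11) at $x_0$ there are $O(\Lambda)$ terms, and $|\nabla\tilde F_n(x_0)|\ge c$. So $|b_i|\ge c/\Lambda$ for some $i\ne0$. Every index in (11) has $\eta_j\ge1/3$ and $\theta_j(x_0)=\theta_j(x)+O(\ell)$. Substituting and solving for $\theta_i(x)$, we find $b$ with $|b|\le C\Lambda$ such that
$$|\tilde F_n(x)|\le C\ell,\qquad\delta_i(x)\le2\ell,\qquad\theta_i(x)-b\nabla\tilde F_n(x)\in\mathcal K,\tag{14}$$
where
$$\mathcal K=[-\ell_2,\ell_2]^d+\sum_{j\text{ near},\ j\ne i}[-C\Lambda\eta_j,C\Lambda\eta_j]\,\theta_j(x).$$

*Step 2: moving the near points together with $x$.* Suppose there are $N$ near indices, so that $N\le C\Lambda$. At the cost of a factor $n^N/(N-1)!$, we may assume that they are $1,\dots,N$ and that $i=1$. Write
$$X_j=x+y_j\ \ (j\le N),\qquad y_1=(r+t)\theta,\qquad x=p+s\,\mathbf n(p),$$
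where $p\in Z$, $\mathbf n$ is the unit normal to $Z$, and $s=o(1)$. The density of these variables is at most $C^N$.

Fix everything except $(s,\theta)$. This fixes $\mathcal K$. Call $(s,\theta)$ *admissible* if the resulting sample is good, has exactly these near indices, and satisfies (14). We compare two admissible pairs, marking the second with primes. In Lemma 12 we have $\sigma\le C(|\theta-\theta'|+\Lambda|s-s'|+\Lambda\ell)$.

Lemma 11 gives $|\tilde F_n(x')-\tilde F_n(x)|\ge c|s-s'|$. For $j\le N$ we have $\tilde k(x',X'_j)=\tilde k(x,X_j)$. So (9) and Lemma 12 give
$$|\tilde F'_n(x')-\tilde F_n(x')|\le C\Lambda\kappa|s-s'|+C\sigma/n.$$
Both $\tilde F_n(x)$ and $\tilde F'_n(x')$ are $O(\ell)$. Therefore
$$|s-s'|\le C(|\theta-\theta'|/n+\ell),\qquad\sigma\le C(|\theta-\theta'|+\Lambda\ell).\tag{15}$$

Next we compare $g=\nabla\tilde F_n(x)$ with $g'=\nabla\tilde F'_n(x')$, using (13). There are three contributions.

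* By (9) and Lemma 12, the change in the $\alpha_j$ contributes $O(\Lambda\kappa\sigma+|s-s'|)$.
* Among the near indices, $\nabla\tilde k$ changes only for $j=1$. This contributes $O(\kappa|\theta-\theta'|)$.
* For $j>N$, the number $\delta=\min(\delta_j(x),\delta_j(x'))$ exceeds $\ell_1$, and $\nabla\tilde k$ changes by at most $C|s-s'|\delta^{\beta-2}$. This follows from (8), with $i=2$ if $|s-s'|\le\delta/2$ and with $i=1$ otherwise. By (1), these terms contribute $O(\Lambda n^{1-\beta+2\epsilon}|s-s'|)$.

With (15) and $\epsilon<\beta/10$, we obtain
$$|g-g'|\le C\Lambda\kappa\,(|\theta-\theta'|+\ell_2).\tag{16}$$

*Step 3: the measure of the admissible set.* Let $\Theta$ be the set of directions that occur in admissible pairs. For each $\theta\in\Theta$ choose one admissible $s$, which defines $g(\theta)$. Consider $z$ with $1\le|z|\le2$ and $z/|z|\in\Theta$. By (14) there is $b\in\ell_2\mathbb Z$ with $|b|\le C\Lambda$ such that
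$$\Psi_b(z):=z-b\,g(z/|z|)\in C\mathcal K.$$
Since $\Lambda^2\kappa\to0$, (16) shows that $\Psi_b$ maps $\ell_2$-separated points to $\ell_2/2$-separated points. The set $C\mathcal K$ contains at most $C|\mathcal K|\ell_2^{-d}$ such points. So the points $z$ belonging to a given $b$ have outer measure at most $C|\mathcal K|$.

Summing over $b$ shows that $\Theta$ has measure at most $C\Lambda|\mathcal K|/\ell_2$. By (15), the admissible $s$ for a given $\theta$ lie in an interval of length $C\ell$. Hence the admissible set has measure at most $C\Lambda\ell|\mathcal K|/\ell_2$.

*Step 4: integration.* By (F2), $|\mathcal K|\le C\ell_2^d\prod_{j=2}^N(1+\Lambda\eta_j/\ell_2)$. For each $j$,
$$n\int_{||y_j|-r|\le\ell_1}\Big(1+\frac{\Lambda\eta_j}{\ell_2}\Big)dy_j\le C\Big(n\ell_1+\frac{\Lambda n\ell\log n}{\ell_2}\Big)\le1.$$
Finally we integrate over $|t|\le2\ell$, over $p\in Z$ and over the remaining sample points. This gives
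$$\mathbb E|E|\le\sum_{N\ge1}\frac{C^N}{(N-1)!}\,n\ell\cdot\Lambda\ell\,\ell_2^{d-1}\le C\Lambda\,\ell^d\,n^{\gamma+(2d-1)\epsilon}.\qquad∎$$

*Proof of Theorem 3(1).* If there is a singular point, then $|E|\ge c\ell^d$. For $\beta<1$, the claim follows from Proposition 14, Markov's inequality and Lemma 13, since $\epsilon$ is arbitrary.

If $\beta\ge1$, then (8) holds with any $\beta'\in(0,1)$ in place of $\beta$. Lemmas 11–13 and Proposition 14 use the exponent only through (8), so they hold with $\beta'$. Letting $\beta'$ approach $1$ gives every power of $n$. ∎

*Proof of the upper bound in Theorem 2.* The complement of $\Omega$ has $\mathcal N(u)$ components, and $F_n$ has constant sign on each. Every other nodal domain lies in $\Omega$, and by Lemma 13 the maximum of $|F_n|$ on it is attained at a singular point. By Proposition 14, with probability tending to one the singular points are covered by $n^{\gamma+2d\epsilon}$ balls of radius $\ell$.

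For a large constant $N_0$, the probability that some point has more than $N_0$ near indices is at most $C\ell_1^{-d}(Cn\ell_1)^{N_0}=o(1)$. So we may assume that the centre of each covering ball $B$ has at most $N_0$ near indices.

On $B$, replace the other terms of $P_nw_n$ by their Taylor polynomials of a large fixed degree. Since $|\nabla^ik|\le C_i\delta^{-i}$ and $\ell/\ell_1\le n^{-8\epsilon}$, this turns $F_n$ into a function $\hat F$ with $|\hat F-F_n|\le n^{-A-2}$ on $B$. The function $\hat F$ is a polynomial of bounded degree in $x$ and in at most $N_0$ functions $k(x,X_j)$. By (F3), the set $B\cap\{|\hat F|>n^{-A-1}\}$ has $O(1)$ components.

Each domain counted by $\mathcal N_A(u_n)$ whose maximum lies in $B$ contains one of these components. Hence $\mathcal N_A(u_n)\le Cn^{\gamma+2d\epsilon}$ with probability tending to one, and $\epsilon$ is arbitrary. ∎

## 8 Verification of the hypotheses

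We finish by constructing densities that satisfy all the conditions.

*Proof of Proposition 4.* Rescale $k$ to have integral one, which changes neither $U_\mu$ nor $a$. The one-dimensional marginal of $k$ is even and unimodal, so it is a mixture of uniform laws on intervals $[-s,s]$ with $s\le r$. Thus $\hat k(\xi)$ is an average of $\sin(2\pi s|\xi|)/(2\pi s|\xi|)$. Since $2\pi r<\pi/2$, the number $q=\hat k(e_1)$ satisfies $0<q<1$, and $\hat k(\xi)<q$ for $|\xi|>1$.

For $\rho=1$, the second eigenvalue is therefore $1-q$. Its eigenspace $\mathcal V$ is spanned by the functions $\cos2\pi x_i$ and $\sin2\pi x_i$. Now take $\rho=1+t\eta$ with $\int\eta=0$. For $v\in\mathcal V$, the derivative at $t=0$ of $\langle v,(U_\mu-1+q)v\rangle_{L^2(\mu)}$ is
$$\int\big(\eta-\tfrac12k*\eta\big)\big((1-2q)v^2+k*v^2\big)-(1-q)\int\eta v^2=\int Vv^2,$$
where $\hat V=(1-\hat k)(\tfrac12\hat k-q)\,\hat\eta$. The multiplier does not vanish for $\xi\ne0$. So we can choose a trigonometric polynomial $\eta$ for which
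$$V=-3\cos4\pi x_1-2\cos2\pi x_1\cos2\pi x_2.$$
On the span of $\cos2\pi x_1$ and $\cos2\pi x_2$, the form $\int Vv^2$ has matrix $-\frac12\begin{pmatrix}3&2\\2&0\end{pmatrix}$, with eigenvalues $-2$ and $1/2$. Its other eigenvalues on $\mathcal V$ are $3/2$ and $0$.

By first-order perturbation theory, the second eigenvalue of $U_\mu$ is simple for small $t>0$. As $t\to0$, its eigenfunction tends in $L^2$ to a multiple of
$$u_0=2\cos2\pi x_1+\cos2\pi x_2.$$
Applying $u=T_\mu u/(m_\mu-\lambda)$ twice improves this to convergence in $C^1$.

The function $u_0$ has a regular zero set and two nodal domains, each of which contains a closed geodesic. At $p=(1/3,0,\dots,0)$ we have $u_0(p)=0$ and $u_0(p\pm re_2)=\cos2\pi r-1<0$. For $\rho=1$ and $u=u_0$ we have $a(p,y)=2u_0(y)$, so the antipodal criterion of Remark 5 holds.

These properties are open in $C^1$. While the eigenvalue stays simple, $u$ and $a$ depend continuously in $C^1$ on $\rho\in C^0$. This proves both claims. ∎

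**Remark 15.** The case $c_*=0$ also occurs. Take $V=\cos4\pi x_1$ in the same construction, so that $u$ is close to a multiple of $\sin2\pi x_1$. By simplicity and symmetry, $u$ is an odd function of $x_1$ alone. Then $Z=\{x_1\in\{0,1/2\}\}$ and $P_\mu(u/d_\mu)=0$ on $Z$. Hence $a(p,p+r\theta)$ has the sign of $\pm\theta_1$, and (N) fails.
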